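# Parametric Maxflows for Optimal Private Isotonic Regression on Partial Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Isotonic regression on a poset with $m$ elements and width $w$ is known to admit an $\varepsilon$-differentially private algorithm with excess empirical risk $O(w\log m\,\log^2(\varepsilon n)/(\varepsilon n))$ on $n$ records. That algorithm takes time exponential in $w$, and Ghazi et al. (2022) asked whether it can be made efficient. In this paper, we answer this question with a randomized version of the divide-and-conquer method for parametric maxflows. For every convex Lipschitz loss, our algorithm uses $O(\log n\log\log n)$ maxflow computations and has excess risk $O(w\log(1+m/w)/(\varepsilon n))$. This removes all logarithmic factors in $n$, and it is optimal up to a universal constant among posets of given size and width. For Lipschitz losses that are not convex, we give a polynomial-time algorithm whose risk is within one logarithmic factor of the exponential-time bound.

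## 1 Introduction

Fitting a function that respects a known order on its inputs is a basic form of learning with structure. It is used in dose-response analysis, in prediction from several monotone features [RWD88], and in the calibration of classifiers [ZE02]. The records in these applications often describe individuals, which motivates fitting under differential privacy [DR14].

Ghazi et al. (2022) [GKKM22] introduced private isotonic regression. On a poset with $m$ elements and width $w$, their algorithm has expected excess empirical risk

$$O\!\left(\frac{w\log m\,(1+\log^2(\varepsilon n))}{\varepsilon n}\right). \tag{1}$$

It is efficient on total orders. On a general poset, however, it runs the exponential mechanism over all antichains, and they left a faster algorithm as an open question. Their lower bounds also leave open whether the factor $\log^2(\varepsilon n)$ is needed.

Without privacy, such problems are solved by flows. Kawahara & Yamaguchi (2015) [KY15] showed that the proximal problem of a graph-representable penalty reduces to a nested family of minimum cuts. These are found by cutting at one parameter value, contracting either side, and recursing [GGT89]. We make this recursion private. First, we design noise that keeps each subproblem graph-representable and costs one term per chain of the poset. Then we show that the nested cuts of one run indicate where the next run should spend its privacy budget.

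Thus, our contribution has two parts: (i) polynomial-time private isotonic regression on every poset, and (ii) the optimal rate

$$\Theta\!\left(\min\left\{1,\frac{w\log(1+m/w)}{\varepsilon n}\right\}\right)$$

for convex losses, attained by the efficient algorithm itself. For non-convex losses we obtain (i), with a bound larger than (1) by a factor $O(\log m)$.

Section 2 fixes notation, and Section 3 presents the problem and a lower bound. Section 4 describes the noise, and Section 5 develops the algorithm. We discuss related work in Section 6, compare bounds in Section 7, and conclude in Section 8. The proofs are collected in Appendix B.

## 2 Notations and Preliminaries

Logarithms are natural unless a base is shown, and $\log_+z:=\max\{0,\log z\}$. We write $A\lesssim B$ if $A\le KB$ for a universal constant $K$. The length of an interval $I$ is $|I|$. Integrals without a stated range are over $\theta\in(0,1)$. Running times assume exact real arithmetic, logarithms, and uniform and exponential random variables.

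### 2.1 Posets and Closures

Let $X$ be a poset with $m$ elements, given by its Hasse diagram. A set $U\subseteq X$ is an *up-set* if $x\in U$ and $x\le x'$ imply $x'\in U$. The number of up-sets is denoted by $N(X)$. An up-set of minimum total weight, for arbitrary real weights on the elements, is found by one minimum cut [Pic76].

The *width* $w$ is the largest size of an antichain. We fix a partition of $X$ into chains $C_1,\dots,C_w$, which exists by Dilworth's theorem and is found by bipartite matching. Put

$$h_j:=\log(1+|C_j|),\qquad H:=\sum_{j=1}^w h_j\le w\log(1+m/w).$$

The *position* of an up-set $U$ on chain $j$ is $t_j(U):=|U\cap C_j|$. The set $U\cap C_j$ consists of the $t_j(U)$ largest elements of $C_j$. Hence the positions determine $U$, and unions and intersections correspond to maxima and minima of positions.

### 2.2 Differential Privacy

A dataset is a list of $n$ records $(x_i,y_i)\in X\times[0,1]$. A randomized algorithm is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if replacing one record changes the probability of any event by a factor of at most $e^\varepsilon$. We assume $0<\varepsilon\le1$. The poset and $n$ are public.

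## 3 Isotonic Regression under Privacy

### 3.1 Parametric Formulation

A function $f:X\to[0,1]$ is *isotonic* if $x\le x'$ implies $f(x)\le f(x')$. Let $\ell(\cdot,y)$ be 1-Lipschitz on $[0,1]$; other Lipschitz constants are handled by scaling. Define

$$L(f):=\sum_{i=1}^n\ell(f(x_i),y_i),\qquad L^*:=\min_{f\text{ isotonic}}L(f).$$

The *excess risk* of $f$ is $(L(f)-L^*)/n$, which is at most 1.

Except in Section 5.4, we assume that $\ell(\cdot,y)$ is convex and that its right derivative $\ell'$ can be evaluated. For $A\subseteq X$, let

$$c_\theta(A):=\sum_{i:\,x_i\in A}\ell'(\theta,y_i).$$

This is additive in $A$ and nondecreasing in $\theta$, and

$$L(f)=L(0)+\int c_\theta(\{f>\theta\})\,d\theta. \tag{2}$$

The level sets of an isotonic function are up-sets. Minimizing $c_\theta$ over up-sets for all $\theta$ is therefore a parametric minimum-cut problem of the monotone source-sink type [GGT89, HQ03].

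### 3.2 A Lower Bound for Every Poset

The next result sets the target for our algorithm.

**Proposition 1.** *Let $m\ge2$ and $\varepsilon\le1/20$, and let $\ell(z,y)$ be $|z-y|$ or $(z-y)^2/2$. Every $\varepsilon$-DP algorithm on $X$ has, on some dataset, expected excess risk $\Omega(\min\{1,\log N(X)/(\varepsilon n)\})$.*

If the chains $C_j$ are mutually incomparable, then $\log N(X)=H$.

There are two obstacles to reaching the rate $H/(\varepsilon n)$. The first is to select one up-set privately without enumerating them all, which we address in Section 4. The second is that a recursion of depth $d$ divides the privacy budget by $d$ and then adds up $d$ errors. This produces the squared logarithm in (1), and we remove it in Section 5.

## 4 Graph-Representable Noise

### 4.1 Perturbed Minimum Cuts

Let $B\subseteq A$ be up-sets and $Q:=A\setminus B$. For each chain that meets $Q$, take a scale $\lambda_j>0$ and a fixed function $b_j$, and define the *reward*

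$$r_j(t):=\lambda_jZ_{j,t}+b_j(t),$$

where the $Z_{j,t}$ are independent exponential variables of mean 1. Consider

$$\min\Big\{c_\theta(U)-\sum_{j:\,C_j\cap Q\ne\emptyset}r_j(t_j(U))\ \Big|\ B\subseteq U\subseteq A,\ U\text{ an up-set}\Big\}. \tag{3}$$

**Lemma 2.**

(i) *The minimizer of (3) is almost surely unique. It is found by one minimum cut on $Q$ with a source and a sink added.*

(ii) *Adding a record at $x\notin Q$ does not change the law of the minimizer. Adding a record at $x\in Q\cap C_j$ changes the probability of each outcome by a factor in $[e^{-1/\lambda_j},e^{1/\lambda_j}]$.*

A record is thus protected by the noise on its own chain alone. We may choose different scales on different chains, although the order constraints couple them.

### 4.2 Examples

On a total order, (3) is the report-noisy-max mechanism, and on an antichain it consists of independent binary decisions. On the grid $\{1,\dots,k\}^2$, it selects one of $\binom{2k}{k}$ up-sets with a single cut. With $\lambda_j=\lambda$ and $b_j=0$, the expected error in $c_\theta$ is at most $\lambda\sum_j\mathbb E\max_tZ_{j,t}\lesssim\lambda H$. For the grid this is $O(\lambda k\log k)$.

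## 5 Parametric Maxflows for Private Regression

We describe one pass of the recursion in Section 5.1 and the allocation of its budget in Section 5.2. Section 5.3 combines the passes, and Section 5.4 treats non-convex losses.

### 5.1 A Single Pass

Let $d:=\lceil\log_{3/2}(2n)\rceil$. A pass uses a random binary tree of depth $d$ whose nodes $v$ are intervals $I_v=(a_v,b_v)$. The root is $(0,1)$. An internal node draws $\theta_v$ uniformly from the middle third of $I_v$, and its children are $(a_v,\theta_v)$ and $(\theta_v,b_v)$.

The pass also receives a noise level $\sigma\ge4$ and *shares* $\alpha_{j,v}>0$ for the internal nodes, satisfying

$$\sum_{v\in\pi}\alpha_{j,v}\le1\quad\text{for every chain }j\text{ and every root-to-leaf path }\pi. \tag{4}$$

The *price* of chain $j$ at $v$ is

$$p_{j,v}:=\sigma h_j/\alpha_{j,v}^2.$$

Starting from $U(0):=X$ and $U(1):=\emptyset$, we compute nested up-sets $U(\theta_v)$ in order of depth. Let $Q_v:=U(a_v)\setminus U(b_v)$. Chain $j$ is *open* at $v$ if it meets $Q_v$, and *closed* otherwise. Its *lower end* and *upper end* at $v$ are the positions $t_j(U(b_v))$ and $t_j(U(a_v))$.

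We also record the price $q_j(t)$ at which position $t$ was first selected, starting with $q_j(0)=q_j(|C_j|)=0$.

> **Procedure Pass.** For each internal node $v$, in order of depth:
>
> 1. Let $U(\theta_v)$ minimize (3) with $\theta=\theta_v$, $A=U(a_v)$, $B=U(b_v)$, fresh noise, and
> $$r_{j,v}(t):=\frac{\sigma}{\alpha_{j,v}}Z_{j,v,t}+\begin{cases}p_{j,v}+q_j(t)&\text{if }t\text{ is an end of }j\text{ at }v,\\0&\text{otherwise.}\end{cases}$$
> 2. For each open chain $j$, let $t=t_j(U(\theta_v))$. If $t$ is an end, we say that $j$ *stays* at $v$. Otherwise $j$ *splits* at $v$, and we set $q_j(t):=p_{j,v}$.
>
> Return the function $f$ that maps each $x$ to the midpoint of the unique leaf $v$ with $x\in Q_v$.

The function $f$ is isotonic. Each $q_j(t)$ is set at most once, because a selected position never again lies strictly between two ends.

The two bonuses have different roles. Because of $p_{j,v}$, a split shows that the data prefer the new position to both ends, unless the noise was unusually large. Because of $q_j(t)$, the errors along a path of the tree telescope.

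**Lemma 3.** *For a fixed tree and fixed shares, the family of all sets $U(\theta_v)$ is $(2/\sigma)$-DP.*

To state the accuracy guarantee, we need three more definitions.

- For an isotonic $g$, the *gaps* of $g$ on chain $j$ are the components of $(0,1)\setminus g(C_j)$. The position $t_j(\{g>\theta\})$ is constant on each gap and differs between gaps. Let $s_j^g(\theta)$ be the length of the gap containing $\theta$.
- If $j$ splits at $v$, let $G_{j,v}$ be the gap of $f$ on chain $j$ that contains $\theta_v$. If $j$ stays at $v$, let $G_{j,v}$ be the child of $v$ at which $j$ is closed.
- The *overshoot* is $o_{j,v}:=\max\{0,\ \max_t(\sigma/\alpha_{j,v})Z_{j,v,t}-p_{j,v}\}$.

The *potential* of the pass is

$$\Phi:=\sigma H+\sum_{j,v}\big(p_{j,v}|G_{j,v}|+o_{j,v}|I_v|\big),$$

where the sum is over internal nodes $v$ and chains $j$ open at $v$.

**Lemma 4.** *For every outcome of a pass,*

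(i) $L(f)-L^*\le2\Phi$, *and*

(ii) *for every isotonic $g$,*
$$\sigma\sum_jh_j\int\log_+^3\frac{s_j^g(\theta)}{s_j^f(\theta)}\,d\theta\ \lesssim\ \Phi+L(g)-L^*.$$

Part (ii) says that no accurate function has much longer gaps than $f$ on average. Applied to two passes in both directions, it shows that their gaps have comparable lengths.

### 5.2 Allocation of the Privacy Budget

Prices enter the potential mainly at nodes whose length is comparable to a nearby gap. We therefore concentrate the shares of each chain around the gap lengths of the previous output $f^\circ$. Define

$$\varphi(z):=(1+|z|)^{-6/5},\qquad\Lambda(y):=2+\log(1/y),\qquad\kappa(y):=\frac1{y\Lambda(y)^2}.$$

The kernel $\kappa$ is decreasing on $(0,1]$ and has antiderivative $1/\Lambda$, so $\int_0^1\kappa=1/2$. For a freshly drawn tree, set

$$\beta_{j,v}:=\frac1{|I_v|}\int_{I_v}\kappa\Big(\frac{|\theta-\theta_v|}{|I_v|}\Big)\,\varphi\Big(\log\frac{|I_v|}{s_j^{f^\circ}(\theta)}\Big)\,d\theta,\qquad\alpha_{j,v}:=\frac{\beta_{j,v}}{(1+S_{j,v})^2}, \tag{5}$$

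where $S_{j,v}$ is the sum of $\beta_{j,u}$ over $v$ and its ancestors.

We have $0<\beta_{j,v}\le1$. Along any path, the shares sum to at most $\int_0^\infty(1+s)^{-2}ds=1$. Thus (4) holds for every $f^\circ$ and every tree, as pure privacy requires.

**Lemma 5.** *Let a pass at noise level $2\sigma$ have output $f^\circ$ and potential $\Phi^\circ$. Then a pass at noise level $\sigma$, with a fresh tree and the shares (5), satisfies*

$$\mathbb E\Phi\le\tfrac14\mathbb E\Phi^\circ+K\sigma H$$

*for a universal constant $K$.*

### 5.3 Algorithm Description

> **Algorithm 1: Private parametric cuts.**
>
> 1. Set $R:=1+\lceil2\log_2d\rceil$ and $\sigma_k:=2^{R-k+2}/\varepsilon$ for $k=1,\dots,R$.
> 2. Draw a tree, and run Pass with noise level $\sigma_1$ and all shares equal to $1/d$. Call the output $f_1$.
> 3. For $k=2,\dots,R$, draw a new tree, compute (5) from $f^\circ=f_{k-1}$, and run Pass with noise level $\sigma_k$. Call the output $f_k$.
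> 4. Return $f_R$.

**Theorem 6.** *For every finite poset and every convex 1-Lipschitz loss, Algorithm 1 is $\varepsilon$-DP, and on every dataset*

$$\frac{\mathbb EL(f_R)-L^*}{n}\ \lesssim\ \frac{H}{\varepsilon n}\ \le\ \frac{w\log(1+m/w)}{\varepsilon n}.$$

*It runs in polynomial time, with $dR=O(\log n\log\log n)$ maxflow computations on networks with $m+2$ vertices.*

**Corollary 7.** *Under the assumptions of Proposition 1, the minimax excess risk of $\varepsilon$-DP isotonic regression, maximized over posets with $m$ elements and width $w$, is*

$$\Theta\big(\min\{1,\ w\log(1+m/w)/(\varepsilon n)\}\big).$$

*On each individual poset, Algorithm 1 is minimax optimal up to a factor $O(\min\{w,\log(1+m/w)\})$.*

### 5.4 Non-Convex Losses

Without convexity, the levels in (2) cannot be optimized separately. We instead treat the undecided levels as auxiliary nodes of a graph-representable function of at most $w$ variables, and sample using its Lovász extension.

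**Theorem 8.** *For every finite poset and every 1-Lipschitz loss given by an evaluation oracle, there is an $\varepsilon$-DP algorithm with expected polynomial running time and expected excess risk*

$$O\big(w\log^2(1+m)\log^2(2+\varepsilon n)/(\varepsilon n)\big).$$

## 6 Related Work

The closest work is [GKKM22]. Recursive halving of the range, with parallel composition over the resulting parts, is their idea. They also prove a lower bound of order $(w+\log m)/(\varepsilon n)$ and exhibit posets on which the product $w\log m$ is necessary. Kaplan et al. (2022) [KSS22] use a similar recursion for private quantiles. Refining a private solution over several phases is familiar from localization in convex optimization [FKT20]. Our phases refine the allocation of the budget, and each searches the whole feasible set.

The nonprivate recursion is due to Gallo et al. (1989) [GGT89]. Hochbaum & Queyranne (2003) [HQ03] applied parametric cuts to convex isotonic regression, and [KY15] developed them for graph-representable penalties. Auxiliary nodes for multiple levels go back to Ishikawa (2003) [Ish03]. Bach (2018) [Bac18] treats non-convex isotonic regression through submodularity.

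Problem (3) is a low-dimensional perturb-and-MAP scheme [PY11, HJ12], and its privacy proof is that of report-noisy-max [DR14] applied to one chain. Dalirrooyfard et al. (2023) [DMN23] compute private minimum cuts with exponential noise at every vertex, with error linear in the number of vertices.

Proposition 1 combines the theorem of Linial & Saks (1985) [LS85] with a packing argument. The use of mistake trees in lower bounds for pure privacy is due to Feldman & Xiao (2015) [FX15].

## 7 Comparison of Bounds

The table lists $\varepsilon n$ times the expected excess risk on general posets, up to constants, for $m\ge2$ and $\varepsilon n\ge2$.

| Result | Loss | Bound | Time |
|---|---|---|---|
| [GKKM22] | Lipschitz | $w\log m\,\log^2(\varepsilon n)$ | exponential in $w$ |
| Theorem 8 | Lipschitz | $w\log^2m\,\log^2(\varepsilon n)$ | polynomial |
| Theorem 6 | convex Lipschitz | $w\log(1+m/w)$, optimal | polynomial |

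The comparison is asymptotic. The constant produced by our proof of Theorem 6 is large, and we have not run experiments.

## 8 Conclusions

We gave polynomial-time algorithms for private isotonic regression on arbitrary posets. For convex losses, a perturbed parametric maxflow recursion attains the optimal rate in terms of size and width.

Two questions remain. The first is whether $\log N(X)/(\varepsilon n)$ is the exact rate on every individual poset. The second is whether the additional logarithms are necessary for non-convex losses.

## Appendix A: Details of Algorithm 1

The sets $Q_v$ at one depth partition $X$. Their networks can share a source and a sink, so one maxflow solves all cuts at that depth. Nodes with $Q_v=\emptyset$ need not be expanded, which leaves at most $m$ nodes per depth.

The function $s_j^{f^\circ}$ has at most $|C_j|+1$ constant pieces. Hence the integral in (5) is a finite sum, evaluated with the antiderivative $1/\Lambda$.

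## Appendix B: Proofs

We ignore finitely many values of $\theta$ whenever convenient.

### Proposition 1

Let $x_0$ be a minimal element and $X':=X\setminus\{x_0\}$. Up-sets of $X'$ are up-sets of $X$, and $N(X')\ge\max\{2,N(X)/2\}$. Thus $\log N(X')\ge\frac12\log N(X)$.

By [LS85], every nonempty finite poset has an element that belongs to between $1/6$ and $5/6$ of its up-sets. The up-sets consistent with a feasible list of membership answers correspond to the up-sets of the subposet of undetermined elements. We can therefore apply the theorem repeatedly. This gives a complete binary query tree on $X'$ of depth $k_0:=\lceil\log_6N(X')\rceil$, in which every path is consistent with an up-set.

Put $B:=\min\{n,\lfloor1/(20\varepsilon)\rfloor\}$ and $k:=\min\{k_0,\lfloor n/B\rfloor\}$. Then $kB\gtrsim\min\{n,\log N(X)/\varepsilon\}$. For $z\in\{0,1\}^k$, let $x_1,\dots,x_k$ be the queries along the path with answers $z$. The dataset $D_z$ lists $B$ copies of each $(x_i,z_i)$, followed by $n-kB$ copies of $(x_0,0)$. It has $L^*=0$.

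Call $f$ *good for $z$* if $\mathbf 1[f(x_i)>1/2]\ne z_i$ for at most $k/10$ indices. For a fixed $f$, the set of these indices determines $z$ by following the tree. So $f$ is good for at most $\sum_{i\le k/10}\binom ki\le2^{k/2}$ strings.

Suppose that the expected loss is at most $kB/320$ on every $D_z$. Each disagreement costs at least $B/8$, so the output on $D_z$ is good for $z$ with probability at least $3/4$. Any two of the datasets differ in at most $kB$ records. Hence, on one fixed dataset, the output is good for each $z$ with probability at least $\frac34e^{-k/20}$.

Summing over $z$ gives $\frac34\,2^ke^{-k/20}\le2^{k/2}$. This is false because $\sqrt2\,e^{-1/20}>4/3$. ∎

### Lemma 2

**(i)** Distinct feasible sets have different positions on some chain that meets $Q$, so ties have probability zero.

Give the $t$-th largest element of $C_j$, when it lies in $Q$, the additional weight $r_j(t-1)-r_j(t)$. By telescoping, the objective of (3) is a constant plus a sum of element weights over $U\cap Q$. The feasible sets are exactly the unions of $B$ with an up-set of $Q$. Every element between two elements of $Q$ lies in $Q$, so the Hasse arcs inside $Q$ generate its order. The construction of [Pic76] now applies.

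**(ii)** The new record adds $\delta\,\mathbf 1[x\in U]$ to the objective, where $|\delta|\le1$. If $x\notin Q$, this is constant on feasible sets.

Let $x\in Q\cap C_j$. The added term then depends only on $t_j(U)$. Fix a feasible $U$, put $t=t_j(U)$, and condition on all noise except $Z_{j,t}$. The set $U$ is the unique minimizer exactly when two conditions hold:

- It beats every other feasible set with position $t$ on chain $j$. This depends on neither $Z_{j,t}$ nor the new record.
- The value $\lambda_jZ_{j,t}$ exceeds a threshold determined by the remaining feasible sets. The new record moves this threshold by at most 1.

Moving the threshold by at most 1 changes the exponential tail probability by a factor in $[e^{-1/\lambda_j},e^{1/\lambda_j}]$. Averaging over the other noise proves the claim. ∎

### Lemma 3

The probability of an outcome is the product over nodes of the conditional probability of $U(\theta_v)$ given the earlier sets. Those sets determine the feasible region and all bonuses at $v$.

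Fix an outcome and add a record at $x\in C_j$, keeping all parameters fixed. The nodes with $x\in Q_v$ form one path. By Lemma 2 and (4), the logarithm of the product changes by at most $\sum_v\alpha_{j,v}/\sigma\le1/\sigma$, where the sum is over this path. A replacement is one removal and one addition. ∎

### Lemma 4

Say that a pair $(j,v)$ at which $j$ splits is *crossed by $g$ at* $\theta\in I_v$ in either of these cases:

- $\theta>\theta_v$, and $t_j(\{g>\theta\})$ is at least the upper end;
- $\theta<\theta_v$, and $t_j(\{g>\theta\})$ is at most the lower end.

Let $T(g)\ge0$ be the integral over $\theta$ of the total price of the pairs crossed at $\theta$. We first prove that every isotonic $g$ satisfies

$$L(g)-L(f)\ge T(g)-2\Phi. \tag{6}$$

**Decomposing one level.** Fix $\theta$ in a leaf $(a,b)$ and put $V:=\{g>\theta\}$. Let $n_\theta$ be the number of records in $U(a)\setminus U(b)$. Since $U(b)\subseteq\{f>\theta\}\subseteq U(a)$,

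$$c_\theta(V)-c_\theta(\{f>\theta\})\ge c_\theta(V\setminus U(a))-c_\theta(U(b)\setminus V)-n_\theta. \tag{7}$$

Let $v_1,\dots,v_k$ be the internal nodes that contain $\theta$ and have $\theta_v<\theta$, deepest first. Put $A_i:=U(\theta_{v_i})$ and $A_{k+1}:=X$. Then $A_1=U(a)$ and $A_{i+1}=U(a_{v_i})$.

The set $V_i:=(V\cup A_i)\cap A_{i+1}$ is feasible at $v_i$, and the sets $V_i\setminus A_i$ partition $V\setminus U(a)$. Monotonicity of $c_\theta$ in $\theta$ and optimality of $A_i$ give

$$c_\theta(V_i\setminus A_i)\ge c_{\theta_{v_i}}(V_i)-c_{\theta_{v_i}}(A_i)\ge\sum_{j\text{ open at }v_i}\big[r_{j,v_i}(t_j(V_i))-r_{j,v_i}(t_j(A_i))\big]. \tag{8}$$

**Telescoping on one chain.** Fix $j$ and write $\tau_i:=t_j(A_i)$, a nondecreasing sequence. Call $i$ *effective* if $\tau_i<\min\{t_j(V),\tau_{i+1}\}$. Only effective indices contribute to (8). Call an effective index *complete* if $\tau_{i+1}\le t_j(V)$.

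Every effective index except possibly the last is complete. Consecutive effective indices $i<i'$ satisfy $\tau_{i+1}=\tau_{i'}$, and the first effective index satisfies $\tau_i=\tau_1$.

For an effective $i$, omit the subscripts $j,v_i$. All rewards are nonnegative, and the following bounds hold.

- If $i$ is complete, then $t_j(V_i)=\tau_{i+1}$ is the upper end, so $r(t_j(V_i))\ge p+q_j(\tau_{i+1})$.
- If $j$ splits at $v_i$, then $r(\tau_i)\le p+o=q_j(\tau_i)+o$.
- If $j$ stays at $v_i$, then $\tau_i$ is the lower end, and $r(\tau_i)\le q_j(\tau_i)+2p+o$. In this case $j$ is closed at the right child, so $\theta\in G_{j,v_i}$.

When we sum over effective indices, the terms involving $q_j$ telescope to at least $-q_j(\tau_1)$. Every crossed pair $(j,v_i)$ has a complete index. Therefore the contribution of chain $j$ to the lower bound on $c_\theta(V\setminus U(a))$ is at least

$$\sum_{i:\,(j,v_i)\text{ crossed}}p_{j,v_i}\ -\ q_j(t_j(U(a)))\ -\ 2\!\!\sum_{i:\,j\text{ stays},\ \theta\in G_{j,v_i}}\!\!p_{j,v_i}\ -\sum_{i:\,j\text{ open}}o_{j,v_i}. \tag{9}$$

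The term $-c_\theta(U(b)\setminus V)$ is symmetric. List the nodes containing $\theta$ with $\theta_v>\theta$, deepest first. Let $B_1\supseteq B_2\supseteq\cdots$ be their sets followed by $\emptyset$, and compare $B_i$ with $(V\cap B_i)\cup B_{i+1}$. Since now $-c_\theta\ge-c_{\theta_v}$, we obtain (9) for these nodes, with $U(b)$ in place of $U(a)$.

**Integrating.** The set $\{f>\theta\}$ equals $U(a)$ on the left half of the leaf and $U(b)$ on the right half. The two $q_j$ terms therefore integrate to

$$2\int q_j(t_j(\{f>\theta\}))\,d\theta=2\sum_{v:\,j\text{ splits}}p_{j,v}|G_{j,v}|.$$

The terms for stays integrate to $2\sum_{v:\,j\text{ stays}}p_{j,v}|G_{j,v}|$, and the overshoots to $\sum_vo_{j,v}|I_v|$. Finally, $\int n_\theta\,d\theta\le n(2/3)^d\le1\le\sigma H$. Together with (2) and (7), this proves (6).

**(i)** Take $g$ to be a minimizer of $L$ in (6).

**(ii)** Let $\rho_j^g(\theta)$ be the distance from $\theta$ to the nearer endpoint of its gap. For $\theta$ uniform in any gap, $\rho_j^g/s_j^g$ is uniform on $(0,1/2)$. Hence

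$$\int\log^3\big(3s_j^g/\rho_j^g\big)\,d\theta\lesssim1. \tag{10}$$

Fix $j$, and consider the internal nodes $v$ at which $j$ is open and for which $I_v$ lies within a gap $J$ of $g$ on chain $j$. Let $t_J$ be the position of $\{g>\theta\}$ on that gap. Call such a node *exceptional* if $t_J$ lies strictly between its two ends, and *regular* otherwise. Let $E_j(\theta)$ and $N_j(\theta)$ count the exceptional and regular nodes that contain $\theta$.

If $j$ splits at a regular node, then $(j,v)$ is crossed throughout one child. It thus contributes at least $p_{j,v}|I_v|/3$ to $T(g)$. If $j$ stays, then $|I_v|\le3|G_{j,v}|$. Moreover, by (4) and convexity, any $N$ nodes on one path satisfy $\sum_v\alpha_{j,v}^{-2}\ge N^3$. It follows that

$$\sigma\sum_jh_j\int N_j^3\,d\theta\le\sum_j\sum_{v\text{ regular}}p_{j,v}|I_v|\le3T(g)+3\Phi. \tag{11}$$

Since the sets $U(\cdot)$ are nested, a position cannot lie strictly between the ends of two disjoint nodes. So the exceptional nodes within a gap $J$ are nested, and the $k$-th has length at most $(2/3)^{k-1}|J|$. Thus $\int E_j^3\,d\theta\lesssim1$.

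We now bound $N_j+E_j$ from below. The leaf containing $\theta$ has length at most $2s_j^f(\theta)$, because only its midpoint can be a value of $f$. A node at which $j$ is closed lies within a gap of $f$. Therefore every node containing $\theta$ with

$$2s_j^f(\theta)<|I_v|\le\rho_j^g(\theta)$$

is regular or exceptional. Lengths along a path fall by a factor of at most 3 per step, so $N_j+E_j\ge\log_3(\rho_j^g/(2s_j^f))-1$. This gives

$$\log_+(s_j^g/s_j^f)\le(N_j+E_j+1)\log3+\log(3s_j^g/\rho_j^g).$$

Cube this inequality, integrate, and sum with weights $\sigma h_j$. By (10), (11) and $\sigma H\le\Phi$, the result is $\lesssim T(g)+\Phi$. Finally, (6) gives $T(g)\le L(g)-L^*+2\Phi$. ∎

### Lemma 5

Write $s_j:=s_j^f$ and $s_j^\circ:=s_j^{f^\circ}$. Apply Lemma 4(ii) to the current pass with $g=f^\circ$, and to the previous pass with $g=f$. The second use is valid because the lemma holds for all $g$ at once. With Lemma 4(i), we obtain

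$$\sigma\sum_jh_j\int\big|\log(s_j/s_j^\circ)\big|^3\,d\theta\lesssim\Phi+\Phi^\circ. \tag{12}$$

We will also use the integrated form of (4),

$$\sum_v\alpha_{j,v}|I_v|\le1. \tag{13}$$

**Step 1: overshoots.** The tree and shares are independent of the noise in the pass. Condition on them and write $\alpha=\alpha_{j,v}$. There are at most $e^{h_j}$ positions and $h_j\ge\log2$, so

$$\mathbb Eo_{j,v}\le e^{h_j}\frac\sigma\alpha e^{-h_j/\alpha}\le\frac\sigma\alpha\,2^{1-1/\alpha}\le3\sigma\alpha.$$

By (13), any pass therefore satisfies

$$\mathbb E\sum_{j,v}o_{j,v}|I_v|\le3\sigma w\lesssim\sigma H. \tag{14}$$

**Step 2: the normalization in (5).** Let $S_j(\theta)$ be the sum of $\beta_{j,v}$ over all internal nodes containing $\theta$. We claim that, for every fixed $f^\circ$,

$$\mathbb E\int(1+S_j(\theta))^{40}\,d\theta\lesssim1. \tag{15}$$

Let $\Theta$ be uniform on $(0,1)$ and independent of the tree. Let $I_k$ be the node of depth $k$ containing $\Theta$, let $\beta_k$ be its value in (5), and let $\mathcal F_k$ be generated by $I_0,\dots,I_k$. Then $\beta_k$ is $\mathcal F_{k+1}$-measurable.

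Given $\mathcal F_k$, the point $\Theta$ is uniform on $I_k$, and the cut point of $I_k$ has density at most $3/|I_k|$. For each fixed $\theta$, the kernel in (5) thus has conditional mean at most $3\cdot2\int_0^1\kappa=3$. Hence

$$\mathbb E[\beta_k\mid\mathcal F_k]\le3\,\mathbb E\Big[\varphi\Big(\log\frac{|I_k|}{s_j^\circ(\Theta)}\Big)\,\Big|\,\mathcal F_k\Big].$$

The numbers $\log|I_k|$ are separated by at least $\log(3/2)$. So these values of $\varphi$ sum over $k$ to at most a universal constant, for every outcome. Consequently there is a universal $K_0$ such that

$$\mathbb E\Big[\sum_{k\ge k_0}\beta_k\,\Big|\,\mathcal F_{k_0}\Big]\le K_0\quad\text{for all }k_0.$$

When the partial sum first exceeds a given level, it does so by at most 1. By Markov's inequality, the remaining sum then exceeds $2K_0$ with conditional probability at most $1/2$. Induction gives $\Pr[S_j(\Theta)>i(2K_0+1)]\le2^{-i}$, which proves (15).

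**Step 3: the price at one node.** Let $j$ be open at an internal node $v$, and omit the subscripts $j,v$. Whether $j$ splits or stays, $G$ is a subinterval of $I$ whose closure contains $\theta_v$. Put

$$\gamma:=\frac{|G|}{|I|},\qquad D(\theta):=1+\Big|\log\frac{|G|}{s_j^\circ(\theta)}\Big|,\qquad M:=\frac1{|G|}\int_GD^3\,d\theta.$$

On $G$, the kernel in (5) is at least $\kappa(\gamma)$, and $1+|\log(|I|/s_j^\circ)|\le\Lambda(\gamma)D$. Thus

$$\beta\ge\Lambda(\gamma)^{-16/5}\,\frac1{|G|}\int_GD^{-6/5}\,d\theta.$$

Jensen's inequality for $z\mapsto z^{-5/2}$ now yields

$$\alpha^{-5/2}=(1+S)^5\beta^{-5/2}\le(1+S)^5\Lambda(\gamma)^8M.$$

If $\gamma<\alpha^3$, then $\alpha^{-2}|G|\le\alpha|I|$.

If $\gamma\ge\alpha^3$, then $\Lambda(\gamma)^8\le(2+3\log(1/\alpha))^8\lesssim\alpha^{-1/4}$. Hence $\alpha^{-9/4}\lesssim(1+S)^5M$, that is,

$$\alpha^{-2}\lesssim M^{8/9}\big((1+S)^{40}\big)^{1/9}.$$

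We combine the two cases using Young's inequality. There is a universal $K_1$ such that, for every $\eta\in(0,1)$,

$$\alpha^{-2}|G|\le\alpha|I|+\eta\int_GD^3\,d\theta+K_1\eta^{-8}\int_G(1+S_j(\theta))^{40}\,d\theta. \tag{16}$$

Here we used $S_{j,v}\le S_j(\theta)$ for $\theta\in I_v$.

**Step 4: summing the prices.** For fixed $j$, the intervals $G_{j,v}$ of splits are distinct gaps, and those of stays are distinct maximal closed nodes. Each $\theta$ thus lies in at most two of these intervals.

For a split, $|G|=s_j(\theta)$ on $G$. For a stay, $G$ lies within a gap and $I_v$ contains a value of $f(C_j)$, so $\rho_j^f(\theta)/3\le|G|\le s_j(\theta)$ on $G$. In both cases,

$$D\le1+|\log(s_j/s_j^\circ)|+\log(3s_j/\rho_j^f)\quad\text{on }G.$$

Multiply (16) by $\sigma h_j$ and sum over $j$ and $v$. Using (10), (12), (13) and $\sigma H\le\Phi$, we find a universal $K_2\ge1$ such that

$$\Phi\le2\sigma H+\sum_{j,v}o_{j,v}|I_v|+K_2\eta(\Phi+\Phi^\circ)+2K_1\eta^{-8}\sigma\sum_jh_j\int(1+S_j)^{40}\,d\theta.$$

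Choose $\eta=1/(5K_2)$ and move $\Phi/5$ to the left. Taking expectations and applying (14) and (15) completes the proof. ∎

### Theorem 6

The trees are independent of the data, and the shares depend on the data only through the previous output. By Lemma 3 and adaptive composition, the privacy parameter is at most $\sum_k2/\sigma_k<\varepsilon$.

Let $\Phi_k$ be the potential of pass $k$, and put $\psi_k:=\mathbb E\Phi_k/(\sigma_kH)$. In the first pass, $p_{j,v}=\sigma_1h_jd^2$ and $\sum_v|G_{j,v}|\le2$. With (14), this gives $\psi_1\lesssim d^2$.

Since $\sigma_{k-1}=2\sigma_k$, Lemma 5 gives $\psi_k\le\psi_{k-1}/2+K$. Therefore $\psi_R\le2^{1-R}\psi_1+2K\lesssim1$. By Lemma 4(i) and $\sigma_R=4/\varepsilon$,

$$\mathbb EL(f_R)-L^*\le2\psi_R\sigma_RH\lesssim H/\varepsilon.$$

The running time follows from Lemma 2(i) and Appendix A. ∎

### Corollary 7

The upper bound is Theorem 6. For the lower bound, take $w$ mutually incomparable chains whose sizes differ by at most one. Then

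$$\log N(X)\ge w\log(1+\lfloor m/w\rfloor)\ge\tfrac12w\log(1+m/w),$$

and Proposition 1 applies. The last statement follows because every poset has $N(X)\ge\max\{2^w,m+1\}$. ∎

### Theorem 8

We use the following sampling result [BST14, MV22]. Let $P\subset\mathbb R^k$ be a polytope, given by inequalities, with known inner and outer balls of radii $r_0$ and $r_1$. Let $\Psi$ be convex and $M$-Lipschitz on $P$, with an evaluation oracle. Then one can sample from a density that is pointwise within a factor $e^{\pm\eta}$ of the density proportional to $e^{-\Psi}$. The expected time is polynomial in the description of $P$, $r_1/r_0$, $Mr_1$ and $1/\eta$.

Under the exact density,

$$\mathbb E\Psi-\min\Psi\le k. \tag{17}$$

Indeed, scaling about a minimizer and using convexity shows that $u^k\int_Pe^{-u(\Psi-\min\Psi)}$ is nondecreasing in $u>0$. Its logarithmic derivative at $u=1$ gives (17).

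**Algorithm.** Put

$$d':=\lceil\log_2(2+\varepsilon n)\rceil,\qquad R':=\lceil\log_2(m+1)\rceil,\qquad\eta:=\varepsilon/(8d'R').$$

Restrict values to the multiples of $2^{-d'}$ in $[0,1)$. Rounding down increases the optimal loss by at most $n2^{-d'}\le1/\varepsilon$.

We assign elements to half-open dyadic intervals in an order-preserving way, starting from $[0,1)$ and halving $d'$ times. At each depth, the constrained problem separates over the sets $Q_I$ of elements assigned to the intervals $I$.

We divide $Q_I$ between the two halves of $I$ in rounds. In each round, let $Y$ contain a median undecided element of each chain that still has one in $Q_I$, so that $|Y|\le w$. For an up-set $A$ of $Y$, define

$$F(A):=\min_g\sum_{i:\,x_i\in Q_I}\big(\ell(g(x_i),y_i)-\ell(\min I,y_i)\big).$$

The minimum is over isotonic grid-valued $g:Q_I\to I$ that respect earlier decisions and map exactly the subset $A$ of $Y$ to the upper half.

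Let $\widehat F(z):=\int F(\{z>\theta\})\,d\theta$ be the Lovász extension, on the polytope of isotonic $z\in[0,1]^Y$. Sample $z$ with $\Psi=\eta\widehat F/|I|$ and accuracy $\eta$, and put $A=\{z>\theta\}$ for a uniform $\theta$. Within $Q_I$, assign $A$ and everything above it to the upper half, and assign $Y\setminus A$ and everything below it to the lower half.

All consequences of earlier decisions have been propagated, so every up-set of $Y$ is feasible. Each round at least halves the undecided part of every chain, so $R'$ rounds suffice. After $d'$ depths, every value is fixed.

**Running time.** The loss is separable, and the constraints from the order and earlier decisions are preserved by pointwise maxima and minima. So $F$ is submodular on the lattice of up-sets, and $\widehat F$ is convex [Fuj05].

Each value of $F$ is a minimum-weight closure, with one auxiliary node for each statement "$g(x)\ge\gamma$" with $\gamma$ on the grid. Since $|F|\le n|I|$, the function $\Psi$ has a polynomially bounded Lipschitz constant. Equally spaced values along a linear extension of $Y$ give the center of an inner ball of radius $\Omega(1/w)$. The sampling result therefore applies.

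**Privacy.** Adding a record affects one interval per depth, where it changes $\Psi$ pointwise by at most $\eta$. The exact density changes by a factor of at most $e^{2\eta}$, and the sampled density by a factor of at most $e^{4\eta}$. Over all rounds, replacing a record costs at most $8d'R'\eta=\varepsilon$.

**Accuracy.** We have $\mathbb EF(A)=\mathbb E\widehat F(z)$ and $\min\widehat F=\min F$. By (17), a round on $I$ raises the constrained optimum by at most $e^\eta w|I|/\eta$ in expectation. The lengths $|I|$ sum to 1 at each depth. The total increase is therefore $O(d'R'w/\eta)=O(wd'^2R'^2/\varepsilon)$. Adding the rounding error and dividing by $n$ proves the theorem. ∎
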